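# Heavy-Tailed Weights Steepen the Power-Law Spectrum of the Random Feature Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random layer with Gaussian weights and a polynomial activation passes the power-law exponent of its input on to its output. We ask whether another law for the weights can change the exponent, and find that heavy tails increase it. Let the data be Gaussian with diagonal covariance and eigenvalues of order $j^{-\alpha}$, $\alpha>1$. Let the layer have width $d$, an activation of degree $p\ge2$, and i.i.d. weights of tail index $\nu\in(2,2p)$. For $j$ up to a constant fraction of the width and the input dimension, the $j$-th eigenvalue of the feature covariance has order
$$\Big(\frac{\log^{p-1}(j+1)}{j}\Big)^{\alpha}+j^{-\alpha}\Big(\frac dj\Big)^{\frac{2p-2}{\nu}-1}+d^{\frac{2p}{\nu}-1}j^{-\alpha p}.$$
Thus the bulk exponent becomes $\alpha-1+(2p-2)/\nu$ when $\nu<2p-2$, although the weights have finite variance. We determine the bulk exponent for every $\nu>0$. For arbitrary eigenvectors of the data covariance, we prove that $2p$ moments give the Gaussian rate, and that this condition is optimal. The proofs combine a trimmed low-rank approximation of a single neuron with small-ball and volume estimates.

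**Keywords.** random feature model, heavy tails, power-law spectrum, universality

## 1. Introduction

In solvable models of neural scaling laws, the rate at which the loss improves is computed from the eigenvalue decay of a feature covariance [9, 11, 16]. It therefore matters what a layer does to that decay. The simplest setting has data $x\sim N(0,H)$ in $\mathbb R^v$ with $\lambda_j(H)\asymp j^{-\alpha}$, a random matrix $W\in\mathbb R^{v\times d}$, and a polynomial $f$ of degree $p$. The object of interest is
$$K_W=\mathbb E_x\Big[\frac1d f(W^\top x)^{\otimes2}\Big].$$
For Gaussian $W$, Paquette, Xiao and Zhu [17] proved that, for $j\le cd/\log^{p+1}d$ and $v$ large enough,
$$\lambda_j(K_W)\asymp g_j:=\Big(\frac{\log^{p-1}(j+1)}{j}\Big)^{\alpha}.$$

Their proof separates a principal term, made of products of $p$ distinct weights, from sub-leading terms in which a weight is repeated. The population covariance of the principal term involves only two moments of the weights. On this ground they expect universality in $W$, at least for light tails. The sub-leading terms involve higher moments, however, and heavy-tailed weights occur both in trained networks [5] and as priors [14]. This leads to our question: *can the law of the weights alone change the exponent, and in which direction?*

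It can, and the decay becomes faster. For diagonal $H$ and weights with tails of order $t^{-\nu}$, the bulk of the spectrum decays like $j^{-\beta}$, where
$$\beta=\begin{cases}\alpha,&\nu\ge 2p-2,\\ \alpha-1+(2p-2)/\nu,&2\le\nu\le2p-2,\\ \alpha+(2p-4)/\nu,&2/\alpha<\nu\le2,\\ 2p/\nu,&0<\nu\le2/\alpha.\end{cases}\tag{1.1}$$

Here is the idea behind the second line. In $\langle w,x\rangle^p$, consider the terms in which the first weight occurs exactly $p-1$ times. They form a linear sketch of the remaining coordinates, with a heavy-tailed gain on each neuron. About $j$ neurons have squared gain at least $(d/j)^{(2p-2)/\nu}$, and that many neurons suffice to resolve $j$ directions of the data. This suggests a $j$-th eigenvalue of size $\frac jd\,(d/j)^{(2p-2)/\nu}j^{-\alpha}$.

Terms in which a weight occurs $p$ times are larger still. But all neurons with a large $i$-th weight produce the same function $x_i^p$, so for $\nu>2/\alpha$ these terms affect only the top of the spectrum. The threshold for the bulk is therefore $2p-2$ rather than $2p$.

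**Related work.** Linear sketches of power-law data are treated in [9, 16], and polynomial kernels on such data in [18, 23]. Guionnet and Piccolo [6] find the limiting spectral distribution of the conjugate kernel with heavy-tailed weights. Their data have i.i.d. entries and their activation is bounded, so there is no input exponent to follow. The local laws of [4, 10] allow dependent features, but assume a concentration of quadratic forms that fails here. Other influences on exponents include sparsity of the data [21] and training [13].

Several of our tools are standard. Hyperbolic crosses come from approximation theory [3], and the small-ball method is that of Koltchinskii and Mendelson [8]. The reduction of polynomial anti-concentration to random signs is in the spirit of [12]. The principle that isolated large entries produce large singular values goes back to [1, 20].

**Comparison with [17].** To our knowledge, [17] contains the strongest previous two-sided bounds for this model. For nonlinear $f$ they require Gaussian weights. Theorem 2.6 proves the universality proposed in the third open question of [17], under an optimal moment condition and up to $j=cd$. Theorem 2.3 shows that matching two moments is not enough. We borrow from [17] the grouping of terms by multiplicities, the divisor count, and the use of Bessel's inequality on the top Hermite degree. We replace its matrix concentration arguments, which need light tails.

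**Notation.** We fix $\alpha>1$, $p\ge2$ and $f(t)=\sum_{q=0}^pf_qt^q$ with $f_p\ne0$. The entries of $W$ are independent copies of a fixed random variable $\xi$. Its columns are $w^{(1)},\dots,w^{(d)}$, and $w$ is a generic column. Constants in $\lesssim$ and $\asymp$ never depend on $j,v,d$ or on the eigenvectors of $H$.

Write $x=\sum_i\sigma_iz_iu_i$, where $z$ is standard Gaussian, the $u_i$ are orthonormal, and $\sigma_i^2=\lambda_i(H)\asymp i^{-\alpha}$. For diagonal $H$ we take $u_i=e_i$. The neuron $\varphi(w)=f(\langle w,x\rangle)$ is an element of $L^2(z)$, and $dK_W$ is the Gram matrix of the $\varphi(w^{(a)})$. Distances between functions are taken in $L^2(z)$. The quantities
$$\|X\|_\rho=(\mathbb E|X|^\rho)^{1/\rho},\qquad\|X\|_{\rho,\infty}=\sup_{t>0}t\,\mathbb P(|X|>t)^{1/\rho}$$
refer to the randomness of the weights. The $j$-th largest singular value is $s_j$.

## 2. Main results

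We first fix the meaning of heavy tails and of order in probability.

**Definition 2.1.** The variable $\xi$ has *tail index* $\nu>0$ if $\mathbb P(|\xi|\ge t)\asymp t^{-\nu}$ for $t\ge1$.

**Definition 2.2.** We write "$X_j\lesssim_{\mathbb P}r_j$ for $j\le cJ$" if, for every $\delta\in(0,1/2)$, there are constants $c,C>0$ such that
$$\mathbb P(X_j>Cr_j)\le\delta^j\qquad(1\le j\le cJ).$$
The relation $\gtrsim_{\mathbb P}$ is defined by the event $X_j<r_j/C$, and $\asymp_{\mathbb P}$ means that both hold.

Such a bound holds simultaneously for all $j\ge j_0$ in its range with probability $1-O(\delta^{j_0})$. Put $\theta=\min(\nu,2)$, and define the *mixed* and *pure* rates
$$M_j=\frac1d\,j^{\frac2\theta-\alpha}\Big(\frac dj\Big)^{\frac{2p-2}{\nu}},\qquad P_j=d^{\frac{2p}\nu-1}j^{-\alpha p}.$$
For $\nu\ge2$, the first is $M_j=j^{-\alpha}(d/j)^{(2p-2)/\nu-1}$.

**Theorem 2.3 (Finite variance).** *Let $H$ be diagonal and let $\xi$ have tail index $\nu\in(2,2p)$. Then, for $j\le c\min(v,d)$,*
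$$\lambda_j(K_W)\asymp_{\mathbb P}g_j+M_j+P_j.$$

**Theorem 2.4 (Infinite variance).** *Let $H$ be diagonal and let $\xi$ have tail index $\nu<2$.*

*(a) Suppose $\nu>2/\alpha$, and fix $\epsilon\in(0,1)$. If $p\ge3$, then for $j\le c\min(v,d^{1-\epsilon})$,*
$$\lambda_j(K_W)\asymp_{\mathbb P}M_j+P_j.$$
*If $p=2$, the same holds with $d^\epsilon M_j$ in place of $M_j$ in the upper bound.*

*(b) Suppose $\nu<2/\alpha$. Then for $j\le c\min(v,d)$,*
$$\lambda_j(K_W)\asymp_{\mathbb P}d^{-1}v^{-\alpha p}(vd/j)^{2p/\nu}.$$

When $\alpha\nu>2$, the rates $P_j$ and $M_j$ cross at $j=d^{s_*}$, where
$$s_*=\frac{2}{(p-1)(\alpha\nu-2)+\max(\nu,2)}<1.\tag{2.1}$$
Beyond this index $M_j$ is the larger. Reading off the slopes gives the phase diagram.

**Corollary 2.5 (Bulk exponent).** *Let $H$ be diagonal, let $d\le v\le d^{O(1)}$, and let $\xi$ have tail index $\nu>0$. There is $s_0<1$ such that, for all $s_0<s<s'<1$,*
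$$\frac{\log\lambda_{\lceil d^{s}\rceil}(K_W)-\log\lambda_{\lceil d^{s'}\rceil}(K_W)}{(s'-s)\log d}\longrightarrow\beta$$
*in probability as $d\to\infty$, with $\beta$ given by (1.1).*

Non-Gaussian weights are not rotation invariant, so diagonality of $H$ is a real assumption. The next theorem does not need it.

**Theorem 2.6 (Universality).** *Let $H$ have arbitrary eigenvectors. Fix $\epsilon\in(0,1]$ and put $J=\min(d,v^{p-\epsilon})$.*

*(a) If $\xi$ is not almost surely constant, then $\lambda_j(K_W)\gtrsim_{\mathbb P}g_j$ for $j\le cJ$.*

*(b) If $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^{2p}<\infty$, then $\lambda_j(K_W)\asymp_{\mathbb P}g_j$ for $j\le cJ$.*

*(c) If $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^\nu<\infty$ for some $\nu\in[2p-2,2p)$, then the conclusion of (b) holds for*
$$d^{\kappa+\epsilon}\le j\le cJ,\qquad\kappa=\frac{2p-\nu}{(p-1)\nu}\le\frac1{(p-1)^2}.$$

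Outside these ranges the eigenvectors do matter. We show this for perfectly flat eigenvectors, such as the Walsh–Hadamard basis.

**Theorem 2.7 (Flat eigenvectors).** *Suppose $|u_i(k)|=v^{-1/2}$ for all $i,k$. Let $\xi$ be symmetric with tail index $\nu\in(2,2p)$, and put $\Theta_j=\frac jd\,v^{-p}(vd/j)^{2p/\nu}$. Then, for $j\le c\min(v,d)$,*
$$g_j+j^{-\alpha}\Theta_j\ \lesssim_{\mathbb P}\ \lambda_j(K_W)\ \lesssim_{\mathbb P}\ g_j(1+\Theta_j).$$

*Remark 2.8.* The moment condition in Theorem 2.6(b) is necessary. For diagonal $H$, inequality (4.1) below gives $\lambda_1(K_W)\gtrsim d^{-1}\sum_aW_{1a}^{2p}$, which diverges almost surely if $\mathbb E\xi^{2p}=\infty$. For $p\ge3$, Corollary 2.5 shows that no moment below $2p-2$ guarantees the Gaussian rate in the bulk.

*Remark 2.9.* Centering the features changes $K_W$ by a matrix of rank at most one. By interlacing, the results also hold for the centered covariance.

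### 2.1 Discussion

**An example.** Take $\alpha=1.31$, the value used in the experiments of [17], with $f(t)=t^3$, $v=d$ and Student-$t_3$ weights normalized to variance one. For diagonal $H$, the exponent is $3.93$ up to $j\approx d^{0.29}$ and about $1.64$ afterwards. The spectrum rejoins the Gaussian one only within a polylogarithmic factor of $j=d$. For flat eigenvectors, the same weights and input eigenvalues give $\Theta_j\le1$, and the exponent stays at $1.31$.

**Addition of exponents.** In the second line of (1.1), the data have exponent $\alpha$ and the ordered squared gains have exponent $(2p-2)/\nu$. The excesses of these two exponents over $1$ add. The same rule holds for free multiplicative convolution of positive free stable laws, as shown in Biane's appendix to [2]. We do not use this analogy in the proofs.

**Scope and limitations.** The data are Gaussian and the activation is polynomial. We determine orders of magnitude, not leading constants, and our lower bounds stop at $j=cd$. At $\nu\in\{2/\alpha,2,2p\}$ we obtain the bulk exponent but not a full two-sided formula. Theorem 2.7 leaves a logarithmic gap when $\Theta_j$ is large.

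**Open questions.**

1. Below the threshold $2p-2$, which exponents occur for eigenvectors between the localized and flat cases?
2. What replaces Theorem 2.3 when $v<j<d$?
3. How does the steeper spectrum affect the test error for a fixed target function?

## 3. Warm-up: weights with $2p$ moments

We begin with the upper bound in Theorem 2.6(b). All our upper bounds come from approximating one neuron by a deterministic subspace. The error is truncated, so it need not have any moments.

**Lemma 3.1.** *Let $j\le d$, let $V\subset L^2(z)$ have dimension at most $j/2$, and put $D=\operatorname{dist}(\varphi(w),V)$. For $T>0$ and $\delta\in(0,1)$,*
$$\mathbb E\min(D^2/T,1)\le\frac{\delta^2j}{2ed}\quad\Longrightarrow\quad\mathbb P\big(\lambda_j(K_W)>T/d\big)\le\delta^j.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the projections of the neurons onto $V^\perp$. Its diagonal entries are independent copies of $D^2$, and $dK_W-\Gamma$ has rank at most $j/2$. Hence, if $\lambda_j(K_W)>T/d$, at least $j/2$ eigenvalues of $\Gamma$ exceed $T$.

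The diagonal of $\Gamma$ is the image of its eigenvalues under a doubly stochastic matrix. By concavity, on this event
$$\sum_a\min(\Gamma_{aa}/T,1)\ge\sum_i\min(\lambda_i(\Gamma)/T,1)\ge j/2.$$
The left side is a sum of independent $[0,1]$-valued variables with total mean $\mu\le\delta^2j/(2e)$. Chernoff's inequality bounds the probability by $(2e\mu/j)^{j/2}\le\delta^j$. ∎

Write $R=d/j$. A *cost* of a random variable $D\ge0$ is any one of
$$\frac Rd\,\|D\|_2^2,\qquad\frac{R\log(eR)}d\,\|D\|_{2,\infty}^2,\qquad\frac{R^{2/\rho}}d\,\|D\|_{\rho,\infty}^2\quad(\rho<2\text{ fixed}).\tag{3.1}$$

**Corollary 3.2.** *Suppose $j\le d$, $\dim V\le j/2$ and $\operatorname{dist}(\varphi(w),V)\lesssim D_1+\dots+D_N$, with $N$ fixed. Then $\lambda_j(K_W)\lesssim_{\mathbb P}\sum_l\operatorname{cost}(D_l)$.*

*Proof.* Take $T=Ld\sum_l\operatorname{cost}(D_l)$. By (B.1), each $R\,\mathbb E\min(D_l^2/T,1)$ tends to zero as $L\to\infty$, uniformly in $R\ge1$. Since $t\mapsto\min(t,1)$ is subadditive, Lemma 3.1 applies for large $L$. ∎

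For a symmetric $q$-tensor $A$, write $F(A)=\langle A,x^{\otimes q}\rangle$. Thus $\varphi(w)=\sum_qf_qF(w^{\otimes q})$.

**Lemma 3.3.** *There is a subspace $V_j$ of dimension at most $j/4$ with the following property. Let $q\le p$, and let $A$ be a random symmetric $q$-tensor whose coefficients $t_{\mathbf i}=\langle A,u_{i_1}\otimes\dots\otimes u_{i_q}\rangle$ all satisfy $\mathbb Et_{\mathbf i}^2\le\Lambda$. Then*
$$\mathbb E\operatorname{dist}^2(F(A),V_j)\lesssim\Lambda\,jg_j.$$

*Proof.* Put $\sigma_{\mathbf i}=\prod_s\sigma_{i_s}$, and let ${:}z_{\mathbf i}{:}$ be the Wick product of the $z_{i_s}$. Wick's formula [7, Chapter 3] gives
$$F(A)=\sum_{m+2h=q}\frac{q!}{m!\,h!\,2^h}\sum_{\mathbf i\in[v]^m}\sigma_{\mathbf i}\,t^{(m)}_{\mathbf i}\,{:}z_{\mathbf i}{:},\qquad t^{(m)}_{\mathbf i}=\sum_{\mathbf l\in[v]^h}\sigma_{\mathbf l}^2\,t_{\mathbf i,l_1,l_1,\dots,l_h,l_h}.$$
Since $\operatorname{tr}H\lesssim1$, Minkowski's inequality gives $\mathbb E(t_{\mathbf i}^{(m)})^2\lesssim\Lambda$.

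Order all tuples of length at most $p$ by the product of their entries. Let $V_j$ be spanned by the Wick products of the first $\lfloor j/4\rfloor$ tuples. Every array $b$ on $[v]^m$ satisfies $\|\sum b_{\mathbf i}\,{:}z_{\mathbf i}{:}\|_{L^2(z)}^2\le m!\sum b_{\mathbf i}^2$. Therefore
$$\operatorname{dist}^2(F(A),V_j)\lesssim\sum_m\ \sum_{\mathbf i\in[v]^m\text{ omitted}}\sigma_{\mathbf i}^2\,(t_{\mathbf i}^{(m)})^2.\tag{3.2}$$
By (B.5), the expectation is $\lesssim\Lambda\sum_{l>j/4}g_l\lesssim\Lambda jg_j$. ∎

**Lemma 3.4.** *Let $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^{2p-2}<\infty$. The hypothesis of Lemma 3.3 holds with $\Lambda\lesssim1$ for*
$$w^{\otimes q}\ \ (q<p),\qquad w^{\otimes p}-\sum_kw_k^p\,e_k^{\otimes p},\qquad\sum_ke_k^{\otimes p}.$$
*If $\mathbb E\xi^{2p}<\infty$, it also holds for $w^{\otimes p}$.*

*Proof.* For $B\subset[q]$, put $u_B(k)=\prod_{s\in B}u_{i_s}(k)$. Cauchy–Schwarz gives $\sum_k|u_B(k)|\le1$ when $|B|\ge2$, which settles the third tensor. Next, sum over set partitions $\mathcal S$ of $[q]$:
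$$\prod_{s=1}^q\langle u_{i_s},w\rangle=\sum_{\mathcal S}\ \sum_{(k_B)\text{ distinct}}\ \prod_{B\in\mathcal S}w_{k_B}^{|B|}\,u_B(k_B).$$
Fix $\mathcal S$ and the indices of its blocks of size at least two. The remaining sum over singleton blocks is independent of the weights at those indices. It has $L^2$ norm at most $\sqrt{q!}$, because squarefree monomials in $w$ are orthonormal.

By Minkowski's inequality, the term indexed by $\mathcal S$ has $L^2$ norm at most $\sqrt{q!}\prod_B\|\xi^{|B|}\|_2$. Only the one-block partition of $[p]$ needs more than $2p-2$ moments, and that is the term subtracted in the second tensor. ∎

With $2p$ moments, these lemmas give $\mathbb E\operatorname{dist}^2(\varphi(w),V_j)\lesssim jg_j$. The first cost in (3.1) then yields
$$\lambda_j(K_W)\lesssim_{\mathbb P}g_j,$$
which is the upper bound in Theorem 2.6(b).

## 4. Heavy-tailed case

All lower bounds start from one comparison. For a multi-index $\mu$ with $|\mu|=p$, let $h_\mu=\prod_i\mathrm{He}_{\mu_i}(z_i)/\sqrt{\mu_i!}$. These functions are orthonormal, and Gaussian integration by parts gives
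$$\mathbb E_z[\varphi(w)h_\mu]=\frac{f_p\,p!}{\sqrt{\mu!}}\prod_i\big(\sigma_i\langle u_i,w\rangle\big)^{\mu_i}.$$
Apply Bessel's inequality to linear combinations of the neurons. For any family $\mathcal B$ of such multi-indices, we obtain
$$\lambda_j(K_W)\ge\frac{f_p^2}{d}\Big(\min_{\mu\in\mathcal B}\prod_i\sigma_i^{2\mu_i}\Big)s_j(\Psi)^2,\qquad\Psi_{\mu a}=\prod_i\langle u_i,w^{(a)}\rangle^{\mu_i}\quad(\mu\in\mathcal B).\tag{4.1}$$
The rates $g_j$, $M_j$ and $P_j$ come from three choices of $\mathcal B$.

### 4.1 Principal term

**Proposition 4.1.** *For every nonconstant $\xi$, every eigenbasis and every fixed $\epsilon\in(0,1]$, we have $\lambda_j(K_W)\gtrsim_{\mathbb P}g_j$ for $j\le c\min(d,v^{p-\epsilon})$.*

*Proof.* *Step 1: Choice of indices.* Consider the integer vectors $b$ with
$$\frac n{2p}\le b_1<\dots<b_p\le\frac n{p-\epsilon},\qquad\sum_sb_s=n.$$
For $n\ge n_0$ there are at least $c_1n^{p-1}$ of them. Enlarge $n_0$ so that $2^{n_0/(2p)}\ge4p^2p!$. Take the least $n\ge n_0$ with $c_1n^{p-1}2^n\ge2j$. Then $2^n\lesssim j/\log^{p-1}(j+1)$.

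Let $\mathcal L$ be the union of the disjoint integer boxes $\prod_s[2^{b_s},2^{b_s+1})$. It contains at least $2j$ increasing tuples, and $\sigma_{\mathbf l}^2\gtrsim2^{-\alpha n}\gtrsim g_j$ for each of them. All their entries are at most $2\cdot2^{n/(p-\epsilon)}$, which is at most $v$ when $c$ is small.

*Step 2: A subspace of mostly multilinear polynomials.* The tensors
$$A_{\mathbf l}=(p!)^{-1/2}\sum_{\tau\in S_p}u_{l_{\tau(1)}}\otimes\dots\otimes u_{l_{\tau(p)}},\qquad\mathbf l\in\mathcal L,$$
are orthonormal. Let $\Pi$ be the projection that keeps the entries of a tensor having a repeated coordinate. Then
$$\|\Pi A_{\mathbf l}\|_F^2\le p!\sum_{s<s'}\sum_ku_{l_s}(k)^2u_{l_{s'}}(k)^2.$$
Since $\sum_lu_l(k)^2=1$, the average of the right side over a box is at most $p!\,p^22^{-b_1}\le1/4$.

For $y\in\mathbb R^{\mathcal L}$, put $A_y=\sum y_{\mathbf l}A_{\mathbf l}$. The quadratic form $\|\Pi A_y\|_F^2$ has trace at most $|\mathcal L|/4$, so at least half of its eigenvalues are at most $1/2$. Thus $\|\Pi A_y\|_F^2\le|y|^2/2$ on some subspace $E$ of dimension $j$.

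*Step 3: Small balls.* For a unit vector $y\in E$, consider
$$Q_y(w)=\sum_{\mathbf l}y_{\mathbf l}\prod_s\langle u_{l_s},w\rangle=(p!)^{-1/2}\langle A_y,w^{\otimes p}\rangle.$$
The squared coefficients of its squarefree monomials sum to $\|A_y-\Pi A_y\|_F^2\ge1/2$. Lemma A.2 gives $\mathbb P(|Q_y(w)|\ge c_2)\ge c_2$.

Take for $\mathcal B$ the multi-indices $\sum_se_{l_s}$, $\mathbf l\in\mathcal L$, and apply Lemma A.1 to the columns of $\Psi$ projected onto $E$. For $j\le cd$, it gives $s_j(\Psi)^2\gtrsim d$ with probability at least $1-e^{-c_3d}$. This is at least $1-\delta^j$ for small $c$. Now use (4.1). ∎

This proves Theorem 2.6(a) and completes the proof of (b).

### 4.2 Repeated weights: lower bounds

**Proposition 4.2.** *Let $H$ be diagonal and let $\xi$ have tail index $\nu<2p$. For $j\le c\min(v,d)$,*
$$\lambda_j(K_W)\gtrsim_{\mathbb P}M_j+P_j+d^{-1}v^{-\alpha p}(vd/j)^{2p/\nu}.$$

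*Proof.* *Step 1: Pure powers.* Take $\mathcal B=\{pe_i:i\le n\}$ with $n\le v$. Then $\Psi$ has i.i.d. entries $W_{ia}^p$ of tail index $\nu/p<2$. Lemma A.4 and (4.1) give
$$\lambda_j(K_W)\gtrsim_{\mathbb P}d^{-1}n^{-\alpha p}(nd/j)^{2p/\nu}\qquad\text{for }j\le c'\min(n,d).$$
The choices $n=\lceil j/c'\rceil$ and $n=v$ give the last two terms.

*Step 2: Mixed terms.* Take $\mathcal B=\{(p-1)e_1+e_i:2\le i\le n+1\}$, so that $\Psi$ has entries $W_{1a}^{p-1}W_{ia}$. Fix a large integer $L$. For $c$ small, there is $t\asymp(d/j)^{1/\nu}$ with $\mathbb P(|\xi|\ge t)\ge2Lj/d$. With probability at least $1-e^{-Lj/4}$, at least $Lj$ columns have $|W_{1a}|\ge t$.

Condition on the first row and select $Lj$ such columns. Their rows $2,\dots,n+1$ form a matrix $X$ of independent copies of $\xi$, and $s_j(\Psi)\ge t^{p-1}s_j(X)$.

If $\nu\ge2$, take $n=j$. Lemma A.2 in degree one and Lemma A.1 give $s_j(X)^2\gtrsim_{\mathbb P}j$ for large $L$. If $\nu<2$, take $n=Lj$. Lemma A.4 gives $s_j(X)^2\gtrsim_{\mathbb P}j^{2/\nu}$. In both cases (4.1) yields
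$$\lambda_j(K_W)\gtrsim_{\mathbb P}d^{-1}j^{-\alpha}t^{2p-2}j^{2/\theta}\asymp M_j.\qquad∎$$

### 4.3 Repeated weights: approximation

In this subsection $H$ is diagonal, $\alpha\nu>2$ and $\nu\ne2$. Of the weights we assume only $\|\xi\|_{\nu,\infty}<\infty$. For an integer partition $\pi=(k_1\ge\dots\ge k_r)$ and $I\subset[v]$, define
$$\Phi_\pi^I=\sum_{i_1,\dots,i_r\in I\text{ distinct}}\ \prod_{s=1}^r(\sigma_{i_s}w_{i_s}z_{i_s})^{k_s},\qquad\Phi^I_\varnothing=1.$$
Missing parts are read as zero, and $\nu/0=\infty$. By the multinomial expansion, $\varphi(w)$ is a fixed linear combination of the $\Phi_\pi^{[v]}$ with $|\pi|\le p$.

Put $\gamma=\alpha/2-1/\theta>0$, fix $\eta>0$, and set
$$r_m(n)=(n+1)^{-\gamma}\times\begin{cases}1,&m\le1,\\ \log^{\alpha(m-1)/2}(n+2),&m\ge2,\ \nu>2,\\ (n+1)^\eta,&m\ge2,\ \nu<2.\end{cases}$$
In the next lemma, the parts equal to one control the approximation rate, and the largest part controls the integrability of the error.

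**Lemma 4.3.** *Let $\pi$ have $m$ parts equal to one. Let $\|\cdot\|$ be either of the following:*

*(a) $\|\cdot\|_\rho$ with $\rho<\nu/k_1$;*

*(b) $\|\cdot\|_{\rho,\infty}$ with $\rho=\nu/k_1$, provided $k_1\ge2$ and $k_1>k_2$.*

*For all $I$ and $n\ge0$ there is a subspace $V$ of dimension at most $n$ such that $\|\operatorname{dist}(\Phi_\pi^I,V)\|\lesssim r_m(n)$, uniformly in $I$ and $n$.*

*Proof.* We induct on the number of parts larger than one. In (a) it suffices to treat $\rho$ close to $\nu/k_1$.

*Step 1: All parts equal one.* If $m=0$, the error is $1$ for $n=0$ and can be made zero for $n\ge1$. Let $m\ge1$. Order the $m$-subsets $S\subset I$ by the product of their elements, and let $V$ be spanned by $\prod_{i\in S}z_i$ for the first $n$ of them. The error $D$ satisfies
$$D^2=(m!)^2\sum_{S\text{ omitted}}\ \prod_{i\in S}\sigma_i^2w_i^2.$$
If $2\le\rho<\nu$, Minkowski's inequality in $L^{\rho/2}$ and (B.5) give
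$$\|D\|_\rho^2\lesssim\sum_{l>n}\big(\log^{m-1}(l+1)/l\big)^\alpha\lesssim r_m(n)^2.$$
If $\nu<2$ and $m=1$, then (B.2) gives $\|D\|_{\nu,\infty}^\nu\lesssim\sum_{l>n}l^{-\alpha\nu/2}\lesssim r_1(n)^\nu$. If $\nu<2$ and $m\ge2$, subadditivity of $t^{\rho/2}$ gives
$$\|D\|_\rho^\rho\lesssim\sum_{l>n}\big(\log^{m-1}(l+1)/l\big)^{\alpha\rho/2}\lesssim r_m(n)^\rho$$
for $\rho$ close enough to $\nu$.

*Step 2: Removing the largest part.* Let $k=k_1\ge2$ and $\pi'=(k_2,\dots,k_r)$. Then
$$\Phi_\pi^I=\sum_{i\in I}(\sigma_iw_iz_i)^k\,\Phi_{\pi'}^{I\setminus\{i\}}.$$
For small $\zeta>0$, put $n_i=\lfloor c_\zeta\,n\,i^{-1-\zeta}\rfloor$, where $c_\zeta^{-1}=\sum_{i\ge1}i^{-1-\zeta}$. Then $\sum n_i\le n$ and $n_i+1\gtrsim(n+1)i^{-1-\zeta}$.

In both (a) and (b) we have $\rho<\nu/k_2$. By induction there are subspaces $V_i$, of dimension at most $n_i$, such that $D_i=\operatorname{dist}(\Phi_{\pi'}^{I\setminus\{i\}},V_i)$ satisfies
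$$\|D_i\|_\rho\lesssim r_m(n_i)\lesssim i^{(1+\zeta)\gamma}r_m(n).$$
Averaging over $z_i$ is a contraction that fixes $\Phi_{\pi'}^{I\setminus\{i\}}$. We may therefore assume that the functions in $V_i$ do not depend on $z_i$. With $V=\sum_iz_i^kV_i$, we get
$$\operatorname{dist}(\Phi_\pi^I,V)\lesssim\sum_{i\in I}\sigma_i^k|w_i|^kD_i.$$
Each $D_i$ is independent of $w_i$. For $0<s<\min(1,\rho)$, inequalities (B.3) and (B.4) give
$$\|\operatorname{dist}(\Phi_\pi^I,V)\|^s\lesssim r_m(n)^s\sum_{i\ge1}i^{-s(k\alpha/2-(1+\zeta)\gamma)}.$$
Finally,
$$\frac{k\alpha}2-\gamma=\frac{(k-1)\alpha}2+\frac1\theta>\frac k\theta\ge\max\Big(1,\frac k\nu\Big).$$
The series thus converges for $s$ close to $\min(1,\nu/k)$ and $\zeta$ small. ∎

The partition $(p)$ needs a sharper estimate.

**Lemma 4.4.** *Let $\nu<2p$. For each $n\ge0$ there is $V$ of dimension at most $n$ with*
$$\|\operatorname{dist}(\Phi^{[v]}_{(p)},V)\|_{\nu/p,\infty}\lesssim(n+1)^{p/\nu-\alpha p/2}.$$

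*Proof.* For $n=0$, use Lemma 4.3(b). For $n\ge1$, let $V$ be spanned by $1$ and the $z_i^p$ with $i<n$. The centered functions $z_i^p-\mathbb Ez_i^p$ are orthogonal, so the squared distance is $\operatorname{Var}(z_1^p)\sum_{i\ge n}(\sigma_iw_i)^{2p}$. Apply (B.2) with $\rho=\nu/p$. ∎

## 5. Proof of Theorems 2.3 and 2.4

The lower bounds follow from Proposition 4.2 and from Proposition 4.1 with $\epsilon=1$. We prove the upper bounds, using only $\|\xi\|_{\nu,\infty}<\infty$.

Suppose first that $\alpha\nu>2$. Let $N$ be the number of partitions with $|\pi|\le p$, and put $n=\lfloor j/(2N)\rfloor$, so that $n+1\asymp j$. Approximate each $\Phi_\pi^{[v]}$ by a subspace of dimension at most $n$, and let $V$ be the sum of these subspaces. By Corollary 3.2 it remains to bound the cost of each error.

For $\pi=(p)$, Lemma 4.4 gives a cost of at most a constant times
$$d^{-1}R^{2p/\nu}j^{2p/\nu-\alpha p}=P_j.$$
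Every other partition has largest part $k\le p-1$. If $k=p-1\ge2$, then $\pi$ is $(p-1)$ or $(p-1,1)$, and Lemma 4.3(b) applies with $m\le1$. If moreover $\nu<2k$, the cost is at most a constant times
$$d^{-1}R^{(2p-2)/\nu}j^{-2\gamma}=M_j.\tag{5.1}$$

*Proof of Theorem 2.3.* Put $\ell=\log^\alpha(j+1)$, so that $g_j=j^{-\alpha}\ell^{p-1}$. Three cases are not covered by (5.1).

If $2k<\nu$, use Lemma 4.3(a) with $\rho=2$. The cost is $\lesssim j^{-\alpha}\ell^{p-1}=g_j$.

If $2k\ge\nu$ and $k\le p-2$, then $k\ge2$ and $m\le p-k$. Put $\tau=k/(p-1)<1$ and use Lemma 4.3(a) with $2/\rho=2k/\nu+1-\tau$. The cost is at most a constant times
$$j^{-\alpha}\ell^{p-1-k}R^{2k/\nu-\tau}=g_j^{1-\tau}M_j^\tau\le g_j+M_j.$$

If $k=p-1$ and $\nu=2k$, Lemma 4.3(b) and the second cost in (3.1) give $j^{-\alpha}\log(eR)$. When $j^{\alpha(p-1)}\le d^{1/(2p-2)}$, this is $\lesssim j^{-\alpha}d^{1/(2p-2)}\le P_j$. Otherwise $\log(eR)\lesssim\log(j+1)$, and it is $\lesssim g_j$. ∎

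*Proof of Theorem 2.4.* (a) The empty partition has cost $\lesssim d^{-1}Rj^{-2\gamma}\le M_j$. For $1\le k\le p-1$, Lemma 4.3(a) with $2/\rho=2k/\nu+\eta$ bounds the cost by a constant times
$$d^{-1}R^{2k/\nu+\eta}j^{-2\gamma+2\eta}\le M_j\,d^{2\eta}R^{-2(p-1-k)/\nu}.$$
Take $\eta=\epsilon/2$. Since $R\ge d^\epsilon$, the right side is at most $M_j$ when $k\le p-2$. When $k=p-1$ it equals $d^\epsilon M_j$, which is the claim for $p=2$. For $k=p-1\ge2$, use (5.1) instead.

(b) Put $Y^2=\sum_i\sigma_i^2w_i^2$. Then $\|\varphi(w)\|_{L^2(z)}\lesssim1+Y^p$, and (B.2) gives
$$\|Y\|_{\nu,\infty}^\nu\lesssim\sum_{i\le v}\sigma_i^\nu\asymp v^{1-\alpha\nu/2}.$$
Apply Corollary 3.2 with $V=\{0\}$ and $\rho=\nu/p$. ∎

*Proof of Corollary 2.5.* For $\nu<2p$ with $\nu\notin\{2/\alpha,2\}$, the claim follows from the two theorems and (2.1). In Theorem 2.4(a), let $\epsilon$ tend to zero.

For the other values, note that our upper bounds also hold with any smaller admissible index $\nu'$ in place of $\nu$. If $\nu\ge2p$, take $\nu'\in(2p-2,2p)$ and use the lower bound $g_j$. If $\nu=2$, let $\nu'\uparrow2$ and use the lower bound $M_j$ from Proposition 4.2. If $\nu=2/\alpha$, let $\nu'\uparrow2/\alpha$ and use the lower bound $P_j$, together with $v\le d^{O(1)}$. In each case the bounds agree up to $d^{o(1)}$ at $j=\lceil d^s\rceil$, for all $s<1$ close enough to one. ∎

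## 6. Non-diagonal covariances

*Proof of Theorem 2.6(c).* Only the upper bound remains. Put $\chi_k=w_k^p-\mathbb E\xi^p$. By Lemmas 3.3 and 3.4, the distance from $\varphi(w)-f_p\sum_k\chi_kx_k^p$ to $V_j$ has cost $\lesssim g_j$. It remains to approximate $\sum_k\chi_kx_k^p$.

Fix $0<\eta<\min(\alpha-1,\epsilon/2)$ and define
$$\omega_k=\sum_ii^{-1-\eta}u_i(k)^2.$$
Then $\sum_k\omega_k\lesssim1$ and $H_{kk}\lesssim\omega_k$. By (B.5), each tuple omitted from $V_j$ has product $\gtrsim j/\log^{p-1}(j+1)$. It therefore satisfies
$$\sigma_{\mathbf i}^2\lesssim j^{1+2\eta-\alpha}\prod_si_s^{-1-\eta}.$$
Let $y_k$ be the component of $x_k^p=F(e_k^{\otimes p})$ orthogonal to $V_j$. For this tensor $t_{\mathbf i}^{(m)}=H_{kk}^{(p-m)/2}\prod_su_{i_s}(k)$, so (3.2) gives
$$\|y_k\|_{L^2(z)}^2\lesssim j^{1+2\eta-\alpha}\omega_k^p.$$

Let $S$ index the $\lfloor j/4\rfloor$ largest $\omega_k$, or all of them if there are fewer. Enlarge $V_j$ by the functions $x_k^p$, $k\in S$. The dimension is now at most $j/2$, and the remaining error is at most
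$$D=\Big\|\sum_{k\notin S}\chi_ky_k\Big\|_{L^2(z)}.$$
Let $\rho=\nu/p\in[1,2)$. Symmetrization and Jensen's inequality give $\mathbb ED^\rho\lesssim\mathbb E(\sum_{k\notin S}\chi_k^2\|y_k\|^2)^{\rho/2}\lesssim\sum_{k\notin S}\|y_k\|^\rho$.

Outside $S$ we have $\omega_k\lesssim1/j$, and hence $\sum_{k\notin S}\omega_k^{\nu/2}\lesssim j^{1-\nu/2}$. It follows that
$$\operatorname{cost}(D)\lesssim d^{-1}R^{2p/\nu}\,j^{1+2\eta-\alpha}\,j^{2p/\nu-p}=j^{-\alpha+2\eta}\Big(\frac{d^\kappa}{j}\Big)^{p-1}.$$
For $d^{\kappa+\epsilon}\le j\le d$ this is at most $j^{-\alpha}$. Corollary 3.2 finishes the proof. ∎

*Proof of Theorem 2.7.* *Step 1: Upper bound.* Let $L$ be large and $t=(Lvd/j)^{1/\nu}$. Obtain $w'$ from $w$ by setting to zero the entries larger than $t$ in modulus. Then $\mathbb P(w\ne w')\le Cj/(Ld)$.

Rosenthal's inequality [19] states that independent centered variables satisfy $\mathbb E|\sum X_k|^{2p}\le C_p[(\sum\mathbb EX_k^2)^p+\sum\mathbb E|X_k|^{2p}]$. Hence
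$$\mathbb E\langle u_i,w'\rangle^{2p}\lesssim1+v^{1-p}t^{2p-\nu}\le C_L(1+\Theta_j).$$
By Hölder's inequality and Lemma 3.3, $\mathbb E\operatorname{dist}^2(\varphi(w'),V_j)\le C_Ljg_j(1+\Theta_j)$. Thus $D=\operatorname{dist}(\varphi(w),V_j)$ satisfies
$$\mathbb E\min(D^2/T,1)\le\frac{Cj}{Ld}+\frac{C_Ljg_j(1+\Theta_j)}T.$$
Choose $L$ large, take $T$ to be a large multiple of $dg_j(1+\Theta_j)$, and apply Lemma 3.1.

*Step 2: Lower bound.* Proposition 4.1 supplies $g_j$. Now put $t=(vd/(Lj))^{1/\nu}$, and let $C_1$ be a large constant. If $t^2<C_1v$, then $\Theta_j\lesssim1$ and we are done. Assume $t^2\ge C_1v$.

Let $n=8j$, and let $U$ have rows $u_2,\dots,u_{n+1}$. For the mixed family $\mathcal B$ of Proposition 4.2, a column of $\Psi$ is $\psi=\langle u_1,w\rangle^{p-1}Uw$. Fix $V\subset\mathbb R^n$ with $\dim V<2j$. We have
$$|Ue_k|^2=n/v,\qquad\sum_k|\operatorname{proj}_VUe_k|^2=\dim V\le n/4.$$
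So at least $v/2$ indices $k$ satisfy $\operatorname{dist}^2(Ue_k,V)\ge n/(2v)$.

Choose constants $B,c_0$ with $\mathbb P(s\le|\xi|\le Bs)\ge c_0s^{-\nu}$ for all $s\ge1$. For each such $k$, write $\bar w=w-w_ke_k$ and let $E_k$ be the event
$$t\le|w_k|\le Bt,\qquad\|\bar w\|_\infty<t,\qquad|\langle u_1,\bar w\rangle|\le\frac t{4\sqrt v},\qquad|U\bar w|\le\frac{t\sqrt n}{4\sqrt v}.$$
The last three conditions are independent of the first. By a union bound and Markov's inequality, they fail with total probability at most $CLj/d+C/C_1\le1/2$, for small $c$.

The $E_k$ are disjoint, so their union has probability at least $c_0Lj/(4d)$. On this union, both $\operatorname{dist}(\psi,V)$ and $|\psi|$ have order $\sqrt n\,(t/\sqrt v)^p$. For large $L$, Lemma A.3 gives $s_j(\Psi)^2\gtrsim_{\mathbb P}j(t^2/v)^p$. By (4.1), $\lambda_j(K_W)\gtrsim_{\mathbb P}j^{-\alpha}\Theta_j$. ∎

## Appendix A. Lower bounds for singular values

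**Lemma A.1 (Small-ball method).** *Let $\psi_1,\dots,\psi_m$ be i.i.d. in $\mathbb R^n$, with $\mathbb P(|\langle y,\psi_1\rangle|\ge t)\ge q$ for every unit vector $y$. If $m\ge C_0n/q^2$, with $C_0$ absolute, then*
$$\sum_a\psi_a\psi_a^\top\succeq\tfrac12qt^2m\,I$$
*with probability at least $1-e^{-q^2m/8}$.*

*Proof.* The sets $\{|\langle y,\cdot\rangle|\ge t\}$ are unions of two half-spaces, so they have VC dimension $O(n)$. The expected maximal deviation of their empirical frequencies from their probabilities is at most $C\sqrt{n/m}\le q/4$ [22, Section 8.3]. By the bounded differences inequality, the deviation exceeds $q/2$ with probability at most $e^{-q^2m/8}$. Otherwise every unit $y$ has $|\langle y,\psi_a\rangle|\ge t$ for at least $qm/2$ indices. ∎

**Lemma A.2.** *Let $\xi$ be nonconstant and $q\ge1$. There is $c=c(\xi,q)>0$ with the following property. If $Q$ is a polynomial of degree at most $q$, and $b_S$ is its coefficient of $\prod_{k\in S}w_k$, then*
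$$\mathbb P\Big(Q(w)^2\ge c\sum_{|S|=q}b_S^2\Big)\ge c.$$

*Proof.* Normalize $\sum_{|S|=q}b_S^2=1$. Let $w^\pm$ be independent copies of $w$, put $\Delta=(w^+-w^-)/2$, and let $\varepsilon_k$ be independent signs. The vector with entries $(w_k^++w_k^-)/2+\varepsilon_k\Delta_k$ has the law of $w$.

Given $w^\pm$, the value of $Q$ at this vector is a polynomial of degree at most $q$ in the signs. Its Walsh coefficient at a $q$-set $S$ is $b_S\prod_{k\in S}\Delta_k$. Therefore
$$\mathbb E_\varepsilon Q^2\ge Z:=\sum_{|S|=q}b_S^2\prod_{k\in S}\min(\Delta_k^2,1).$$
Bonami's inequality $\mathbb E_\varepsilon Q^4\le9^q(\mathbb E_\varepsilon Q^2)^2$ [15, Section 9.1] and the Paley–Zygmund inequality give $\mathbb P_\varepsilon(Q^2\ge Z/2)\ge9^{-q}/4$.

Finally, $Z\in[0,1]$ has mean $\mu=(\mathbb E\min(\Delta_1^2,1))^q>0$, so $\mathbb P(Z\ge\mu/2)\ge\mu/2$. ∎

**Lemma A.3.** *Let $\Psi$ have $m$ i.i.d. columns distributed as $\psi$, and let $L\ge4$. Suppose that every subspace $V$ of dimension less than $2j$ satisfies*
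$$\mathbb P\big(\operatorname{dist}(\psi,V)\ge t,\ |\psi|\le Bt\big)\ge Lj/m.$$
*Then $s_j(\Psi)^2\ge t^2/(2B^2)$ with probability at least $1-e^{-Lj/8}$.*

*Proof.* Inspect the columns in order. Accept a column if it satisfies the displayed event with $V$ the span of those already accepted, and stop after $2j$ acceptances. By comparison with a binomial variable of mean $Lj$, this succeeds with probability at least $1-e^{-Lj/8}$.

The Gram matrix $\Gamma$ of the accepted columns has determinant at least $t^{4j}$ and trace at most $2jB^2t^2$. Applying the arithmetic–geometric mean inequality to its top $j$ eigenvalues gives
$$t^{4j}\le(2B^2t^2)^j\lambda_j(\Gamma)^j.$$
Since $s_j(\Psi)^2\ge\lambda_j(\Gamma)$, the claim follows. ∎

**Lemma A.4.** *Let $X$ be an $n\times m$ matrix with i.i.d. entries of tail index $r<2$. Then $s_j(X)\gtrsim_{\mathbb P}(nm/j)^{1/r}$ for $j\le c\min(n,m)$, with constants independent of $n$ and $m$.*

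*Proof.* Choose $B,c_0$ with $\mathbb P(s\le|X_{11}|\le Bs)\ge c_0s^{-r}$ for $s\ge1$. Given a large $L$, put $t^r=nm/(Lj)$. By (B.2), a column $\psi$ has norm above $t/4$ with probability at most $Cnt^{-r}=CLj/m$. Take $c\le1/8$ so small that this is at most $1/2$ and $t\ge1$.

If $\dim V<2j\le n/4$, at least $n/2$ indices $i$ satisfy $\operatorname{dist}^2(e_i,V)\ge1/2$. For these indices, the events
$$t\le|\psi_i|\le Bt,\qquad|\psi-\psi_ie_i|\le t/4$$
are disjoint, and each has probability at least $c_0t^{-r}/2$. Their union has probability at least $c_0Lj/(4m)$. On it, $\operatorname{dist}(\psi,V)\ge t/4$ and $|\psi|\le2Bt$. Apply Lemma A.3, with $L$ large in terms of $\delta$. ∎

## Appendix B. Auxiliary estimates

### B.1 Weak norms

We use $\|X\|_{\rho'}\lesssim\|X\|_{\rho,\infty}\le\|X\|_\rho$ for $\rho'<\rho$. If $\|X\|_{\rho,\infty}\le1$, integrating the tail gives
$$\mathbb E\min(X^2/T,1)\le\begin{cases}C_\rho T^{-\rho/2},&\rho<2,\ T>0,\\ (1+\log T)/T,&\rho=2,\ T\ge1.\end{cases}\tag{B.1}$$
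The left side is also at most $\|X\|_2^2/T$.

The indicator of $\{\sum X_i^2>T\}$ is at most $\sum\min(X_i^2/T,1)$. For $\rho<2$, it follows that
$$\Big\|\Big(\sum_iX_i^2\Big)^{1/2}\Big\|_{\rho,\infty}^\rho\le C_\rho\sum_i\|X_i\|_{\rho,\infty}^\rho.\tag{B.2}$$

Let $\|\cdot\|$ be $\|\cdot\|_\rho$ or $\|\cdot\|_{\rho,\infty}$. For independent $X$ and $Y$, conditioning on $Y$ gives
$$\|XY\|\le\|X\|\,\|Y\|_\rho.\tag{B.3}$$
For $0<s<\min(1,\rho)$ and arbitrary $X_i$,
$$\Big\|\sum_iX_i\Big\|^s\le C_{s,\rho}\sum_i\|X_i\|^s.\tag{B.4}$$
Indeed, $|\sum X_i|^s\le\sum|X_i|^s$, and both $L^{\rho/s}$ and $L^{\rho/s,\infty}$ are normable because $\rho/s>1$.

### B.2 Lattice point counting

For $X\ge1$, the number of tuples in $\mathbb N^m$ with product at most $X$ is at most
$$\sum_{i_1,\dots,i_{m-1}\le X}\frac{X}{i_1\cdots i_{m-1}}\le X(1+\log X)^{m-1}.$$
Hence, in any collection of distinct tuples of length at most $m$, the $l$-th smallest product $X_l$ satisfies
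$$X_l\gtrsim\frac{l}{\log^{m-1}(l+1)}.\tag{B.5}$$
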